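# Bounding Contextual Drift: A Sharp Variation Law for Transformers under Repeated Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

When a passage is repeated $N$ times in a prompt, every attention head and neuron of a rotary Transformer converges as $N\to\infty$. Hu et al. use this theorem to justify an endpoint score for the effect of misleading evidence. Convergence, however, does not limit how far a component travels before it settles. We determine the worst-case order of this distance. Let the network have $D$ global attention layers, and let $\rho$ be one plus the ratio of query length to passage length. Across any $n+1$ repetition counts, a component moves a total distance of at most $C\min\{n,\rho\log^D(e+n/\rho)\}$. The constant depends on neither the prompt nor the rotary frequencies. This order is attained for every frequency vector, except when all rotations are periodic with the passage, in which case the distance is bounded. We deduce that the cumulative mediated effect converges, and that the endpoint score approximates it without any directional-stability assumption. Finally, we give a necessary and sufficient condition on the frequencies for convergence at rate $(\log N)^{D-1}/N$.

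## 1 Introduction

Language models can abandon a correct answer when their prompt asserts a wrong one. Hu et al. (2026a) call this *contextual override* and attribute it to individual heads and neurons. They measure the strength of an assertion by the number $N$ of times it is repeated. Their main theorem (Theorem C.3.6 and Lemma 3.4) states that each component output $O_c(N)$ has a limit. They then replace a path integral along $O_c$ by an endpoint formula, assuming that the downstream gradient is nearly constant and that $O_c$ moves in nearly one direction.

The existence of a limit says little about this path. A convergent trajectory can have infinite length, and integrals along it can diverge. A rate of convergence would help, but no rate holds for all rotary frequencies. We therefore ask: *How much can a component move under repeated evidence, whatever the prompt and the frequencies?*

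The answer depends only logarithmically on how often the component is inspected, with one logarithm for each global layer. Our contributions are as follows.

- **Sharp Variation Law.** We strengthen convergence to a bound on total movement that is uniform in the frequencies. We prove a matching lower bound, jointly in the number of inspections and the query length (Theorem 3.3).
- **Mediated Effects without Directional Stability.** The cumulative mediated effect converges. If the gradient is stable to within $\varepsilon$, the endpoint score has error $O(\rho\,\varepsilon\log^D(1/\varepsilon))$ at every horizon. This is optimal up to the logarithmic factor (Theorem 3.6).
- **Exact Threshold for Fast Saturation.** We characterize the frequencies for which all networks converge at rate $(\log N)^{D-1}/N$. For any other frequencies, a single head can miss every rate of the form $(\log N)^A/N$ (Theorem 3.8).

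## 2 Related Work

**Convergence under Repeated Evidence.** The closest results are the qualitative convergence theorems of Hu et al. (2026a,b). We follow Hu et al. (2026a) in expanding rotary attention into exponentials and grouping positions by their place in the repeated passage. Our model also covers sliding windows and query-key normalization, and needs no boundedness hypothesis.

**Long-Context Rates.** Hahn (2020) and Barbero et al. (2024) showed that the influence of a single token fades in long contexts. Xiang (2026) bounds the difference between two prompts followed by a common text of length $t$ by $O((\log t)^{L-1}/t)$ at depth $L$. That compares two runs and does not control the motion of either one.

Lee (2026) determines rates for replacing arbitrary long words by short ones. These rates depend on Diophantine properties of the frequencies. They have exact order $(\log N)^{L-1}/N$ for periodic rotations and can be slower than every power for Liouville frequencies.

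The order $(\log N)^{D-1}/N$, its optimality, and the layer recursion behind it thus appear in earlier work. What Theorem 3.8 adds is the exact condition under which this rate holds for repeated evidence. We know of no earlier frequency-independent bound like Theorem 3.3.

**Variation and Path Attribution.** Ergodic averages have no universal rate (Krengel, 1978) but do satisfy fluctuation bounds (Jones et al., 1998). We borrow this viewpoint and the usual stopping-time approximation. We measure movement by a form of the modulus of variation of Chanturiya (1974).

The mediated effect is a path attribution in the tradition of Sundararajan et al. (2017) and Dhamdhere et al. (2019). Zhang and Wang (2026) study the error of gradient-based attribution along a single perturbation segment. For our oscillating paths we use the point-removal argument of Young (1936).

## 3 Variation and Mediation under Repeated Evidence

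We first fix the model and state the variation law. We then turn to mediated effects and rates. The theorems are proved in Appendix A.

### 3.1 Problem Setup and Notation

The input is $u^{(N)}=y\,\|\,x^N\,\|\,z$, over a finite vocabulary with at least two tokens. The query $y$, evidence $x$ and suffix $z$ have lengths $m\ge0$, $T\ge1$ and $s\ge1$. The last position is the *prediction position*. Put
$$\rho=1+m/T .$$

The states $E_0(t)\in\mathbb R^d$, $t\ge1$, are token embeddings. Each head $h$ of layer $\ell\in\{1,\dots,L\}$ has its own maps $q,k,v:\mathbb R^d\to\mathbb R^{2p}$. Its output $a_{\ell,h}(t)$ is the softmax average of $v(E_{\ell-1}(t'))$ over the visible positions $t'$, with logits
$$\big\langle q(E_{\ell-1}(t)),\,R(t'-t)\,k(E_{\ell-1}(t'))\big\rangle .$$
Here $R(\delta)$ rotates the $r$-th coordinate plane by $\omega_r\delta$. The layer then sets
$$E_\ell(t)=\Psi_\ell\big(E_{\ell-1}(t),a_{\ell,1}(t),\dots,a_{\ell,H}(t)\big).$$

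A *global* layer sees all $t'\le t$. There are $D\ge1$ global layers, and they share the frequency vector $\omega\in\mathbb R^p$. A *local* layer sees the last $w$ positions and may use any frequencies.

A *component output* $O_c(N)$ is a fixed function of the arguments of some $\Psi_\ell$ at the prediction position. Head and neuron outputs are examples. The *answer shift* $g(N)$ is a fixed scalar function of $E_L$ at that position, such as a difference of two logits. An *observable* $X$ is either $O_c$ or $g$.

**Assumption 3.1** (Regularity). *The maps $q,k,v,\Psi_\ell$ and the functions defining the observables are locally Lipschitz.*

This is assumed throughout. Adding a vector $u$ to $O_c$ at the prediction position replaces $\Psi_\ell$ there by a map $\Psi^c_\ell(\,\cdot\,,u)$. We call the network *smooth* if these maps and those in Assumption 3.1 are $C^2$. The *downstream gradient* $G_c(N)$ is then the gradient of $g$ in $u$ at $u=0$.

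A *standard network* is the usual pre-norm residual Transformer, with linear attention projections, a linear readout, and normalization $E\mapsto E/\sqrt{|E|^2/d+\epsilon_0}$, where $\epsilon_0>0$.

Below, $C$ depends only on the architecture, the embeddings and the maps above. **It does not depend on the frequencies or on $y,x,z$.**

### 3.2 The Variation Law

**Definition 3.2** (Modulus of Variation). *For a sequence $X$ and $n\ge1$, let*
$$V_n(X)=\sup_{N_0\le N_1\le\dots\le N_n}\ \sum_{r=1}^n|X(N_r)-X(N_{r-1})| .$$

The counts $N_r$ can be arbitrarily large. Convergence by itself gives only $V_n(X)=o(n)$.

**Theorem 3.3** (Sharp Variation Law).

*(i) For every frequency vector, prompt, observable $X$ and $n\ge1$,*
$$V_n(X)\le C\min\big\{n,\ \rho\log^D(e+n/\rho)\big\}.\tag{1}$$
*In a smooth network, this also holds for $X=G_c$.*

*(ii) Suppose $T\omega\notin(2\pi\mathbb Z)^p$. Fix $d\ge2$ and any arrangement of layers with $D$ global ones. There are a standard network, a head $c$ and a constant $c_0>0$ with the following property. For every positive multiple $m$ of $T$, some prompt with $|y|=m$ and $|x|=T$ satisfies*
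$$V_n(X)\ge c_0\min\big\{n,\ \rho\log^D(e+n/\rho)\big\}\qquad(n\ge1)$$
*for both $X=O_c$ and $X=g$.*

*(iii) If $T\omega\in(2\pi\mathbb Z)^p$, then $V_n(X)\le C$ for every observable and every $n$.*

The usual rotary schedule has $\omega_1=1$, so part (ii) applies to it for every $T$. Its trajectories can therefore have infinite length.

**Corollary 3.4** (Few Large Changes). *Let $0<\varepsilon\le\frac12$. Suppose that $N_1<N_1'\le N_2<N_2'\le\dots\le N_J<N_J'$ and $|X(N_r')-X(N_r)|\ge\varepsilon$ for each $r$. Then*
$$J\le C\rho\,\varepsilon^{-1}\log^D(1/\varepsilon).$$
*In particular, $X(\infty)=\lim_N X(N)$ exists.*

*Proof.* We have $J\varepsilon\le V_{2J}(X)$, so $\zeta=J/\rho$ satisfies $\varepsilon\zeta\le C\log^D(e+2\zeta)$. The right side is $O(\sqrt{1+\zeta})$, so $\zeta=O(\varepsilon^{-2})$. Substituting this into the logarithm gives the bound. Since $J$ is bounded for each $\varepsilon$, the sequence is Cauchy. ∎

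The last assertion is the convergence theorem of Hu et al. (2026a).

### 3.3 Mediated Effects without Directional Stability

We interpolate $O_c$ and $G_c$ linearly between integers. The path integral in Definition 3.1 of Hu et al. (2026a) then takes the following form.

**Definition 3.5** (Mediated Effect along the Repetition Path).
$$I_c(N_0,N_1)=\sum_{N=N_0}^{N_1-1}\Big\langle \frac{G_c(N)+G_c(N+1)}2,\ O_c(N+1)-O_c(N)\Big\rangle .$$

If $G_c$ stays within $\varepsilon$ of a fixed vector, the obvious error bound for the endpoint formula is $\varepsilon$ times the length of the path. By Theorem 3.3(ii), this can tend to infinity with $N_1$. The next bound is independent of $N_1$.

**Theorem 3.6** (Endpoint Score). *In a smooth network, $I_c(N_0,\infty)=\lim_{N_1\to\infty}I_c(N_0,N_1)$ exists. Let $0\le N_0<N_1\le\infty$ and $0<\varepsilon\le\frac12$. If $|G_c(N)-\hat G|\le\varepsilon$ for all integers $N\in[N_0,N_1]$, then*
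$$\big|I_c(N_0,N_1)-\langle\hat G,\,O_c(N_1)-O_c(N_0)\rangle\big|\le C\rho\,\varepsilon\log^D(1/\varepsilon).\tag{2}$$
*Errors of order $\rho\varepsilon$ occur for every such $\varepsilon$ and arbitrarily large $\rho$, in one-layer networks whose maps have uniformly bounded $C^2$ norms on bounded sets.*

With $N_0=0$, $N_1=N^*$ and $\hat G$ an anchor gradient, the inner product in (2) is the score in Corollary 3.5 of Hu et al. (2026a). Gradient stability alone therefore justifies that score.

### 3.4 The Threshold for Fast Saturation

For $\xi\in\mathbb Z^p$, let $|\xi|=\sum_r|\xi_r|$. Let $\theta(\xi)\in(-\pi,\pi]$ be the residue of $T\xi\cdot\omega$ modulo $2\pi$.

**Definition 3.7** (Factorial Condition). *The pair $(\omega,T)$ satisfies condition* (F) *if*
$$\sup_{\xi:\ \theta(\xi)\ne0}\ \frac{M^{|\xi|}}{|\xi|!\,|\theta(\xi)|}<\infty\qquad\text{for every }M>0 .$$

This allows exact resonances and exponentially small nonzero values of $\theta(\xi)$.

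**Theorem 3.8** (Exact Threshold). *Fix $T\ge2$, $D\ge1$ and $\omega$. Consider networks with $D$ global layers and prompts with $|x|=T$. The following are equivalent.*

*(a) Condition* (F) *holds.*

*(b) For every network, prompt and observable, $|X(N)-X(\infty)|=O((\log N)^{D-1}/N)$.*

*(c) For every standard network, prompt and observable, there is $A\ge0$ with $|X(N)-X(\infty)|=O((\log N)^A/N)$.*

*Condition* (F) *holds whenever all $\omega_r$ are algebraic. On the other hand, there are standard weights, a prompt and an observable such that, for every positive sequence $r(N)\to0$, the error is not $O(r(N))$ for a dense $G_\delta$ set of $\omega$.*

The constants in (b) and (c) may depend on $\omega$ and the prompt. The algebraic case includes the usual schedule $\omega_r=b^{-(r-1)/p}$ with rational $b>0$. The last statement shows that (1) cannot be replaced by any rate valid for all frequencies.

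## 4 Conclusion

Under repeated evidence, a component's movement across $n$ inspections has worst-case order $\min\{n,\rho\log^D(e+n/\rho)\}$, unless all rotations are periodic with the evidence. This allows paths of infinite length, yet it makes mediated effects converge and controls their endpoint approximation. Fast convergence of the components themselves is a separate matter, decided by condition (F).

## Limitations

The results assume exact arithmetic, verbatim repetition, and frequencies and logit scales that do not change with context length. The constants can be very large for trained weights, so the bounds do not certify a particular $N^*$. We report no experiments. Theorem 3.6 concerns the path integral, not the effect of ablating a component, and we do not know whether its logarithmic factor is needed.

## References

- F. Barbero et al. 2024. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267.
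- Z. A. Chanturiya. 1974. The modulus of variation of a function and its application in the theory of Fourier series. *Dokl. Akad. Nauk SSSR*, 214:63–66.
- K. Dhamdhere, M. Sundararajan, and Q. Yan. 2019. How important is a neuron? In *ICLR*.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8:156–171.
- Z. Hu, W. Luo, H. Zhang, and Z. Huang. 2026a. Tracing contextual override: Mediated causal attribution in language models.
- Z. Hu, W. Luo, Y. Fu, Y. Gan, H. Zhang, and Z. Huang. 2026b. Not all answers are contextually persuadable: Inference dynamics in large language models under contextual influence. In *ICML*. arXiv:2610.04791.
- R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl. 1998. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, 18:889–935.
- U. Krengel. 1978. On the speed of convergence in the ergodic theorem. *Monatsh. Math.*, 86:3–6.
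- B. Lee. 2026. Testing rates for rotary transformers. arXiv:2612.44736.
- K. Mahler. 1932. Zur Approximation der Exponentialfunktion und des Logarithmus. Teil II. *J. Reine Angew. Math.*, 166:137–150.
- K. Mahler. 1953. On the approximation of π. *Indag. Math.*, 15:30–42.
- M. Sundararajan, A. Taly, and Q. Yan. 2017. Axiomatic attribution for deep networks. In *ICML*.
- S. Xiang. 2026. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133.
- L. C. Young. 1936. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67:251–282.
- L. Zhang and J. Wang. 2026. When attribution patching lies: Diagnosis and a second-order correction. arXiv:2606.09899.

## A Theorem Framework

### A.1 Detailed Notations

Unless stated otherwise, $\lesssim$ hides a constant with the same dependence as $C$. For a sequence $f$, write $\|f\|=\sup_N|f(N)|$ and $\mathrm{TV}(f)=\sum_N|f(N+1)-f(N)|$.

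**Elementary rules.** The following are immediate from Definition 3.2.

- $V_n$ is a seminorm and is subadditive over pointwise convergent series.
- $V_n(f)\le\min\{2n\|f\|,\mathrm{TV}(f)\}$.
- $V_n(f_1f_2)\le\|f_1\|V_n(f_2)+\|f_2\|V_n(f_1)$.
- $V_n(F(f_1,\dots,f_r))\le\mathrm{Lip}(F)\sum_jV_n(f_j)$.
- Prepending $r$ terms increases $V_n$ by at most $2r$ times the supremum of the resulting sequence.

**Boundedness.** A head output is a convex combination of values. By induction from the finite set of embeddings, all states and head outputs lie in a fixed ball, for all inputs and frequencies. All Lipschitz constants below refer to such balls.

**Tracks.** For $1-T\le j\le s$ and $N\ge1$, put $t_j(N)=m+NT+j$. Let $e_{\ell,j}(N)$ be the state $E_\ell(t_j(N))$ on input $u^{(N)}$. The prediction position is track $j=s$. By causality, for $j\le0$ and $\kappa\le N$, the state at $t_j(\kappa)$ on input $u^{(N)}$ is $e_{\ell,j}(\kappa)$.

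**Local heads.** For $N\ge w$, a local head of layer $\ell$ on track $j$ reads $w$ states of the form $e_{\ell-1,j'}(N-r)$ with $0\le r<w$. The indices $j',r$ and the relative positions do not depend on $N$. The output is a Lipschitz function of these states, uniformly in the frequencies because rotations are isometries.

**Global heads.** Fix a global head of layer $\ell$ and abbreviate $e_j=e_{\ell-1,j}$. Identify $\mathbb R^{2p}$ with $\mathbb C^p$, so that
$$\langle q,R(-\delta)k\rangle=\tfrac12\sum_r\big(q_r\bar k_re^{i\omega_r\delta}+\bar q_rk_re^{-i\omega_r\delta}\big).$$
For $\nu=(\alpha,\beta)\in\mathbb Z_{\ge0}^{p}\times\mathbb Z_{\ge0}^{p}$, define
$$\lambda_\nu=\frac{2^{-|\nu|}}{\alpha!\,\beta!},\qquad \varphi_\nu=(\alpha-\beta)\cdot\omega,\qquad\theta_\nu=\theta(\alpha-\beta),$$
$$A_\nu=q^\alpha\bar q^{\,\beta},\qquad B_\nu=\bar k^\alpha k^\beta\,(1,v).$$
Expanding the exponential gives
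$$\mathcal K_\delta(E,E'):=e^{\langle q(E),R(-\delta)k(E')\rangle}\,(1,v(E'))=\sum_\nu\lambda_\nu A_\nu(E)B_\nu(E')e^{i\varphi_\nu\delta}.$$
For some $M\ge1$, the suprema and Lipschitz constants of $A_\nu$ and $B_\nu$ are at most $M^{|\nu|+1}$. In a smooth network we may assume the same for $\nabla A_\nu$. Also,
$$\sum_\nu\lambda_\nu M_1^{|\nu|}=e^{pM_1}<\infty\qquad\text{for every }M_1>0.\tag{3}$$

The head output on track $j$ is $\mathcal Q(S_j(N))$, where $\mathcal Q(\sigma,u)=u/\sigma$ and
$$S_j(N)=\sum_\nu\lambda_\nu A_\nu(e_j(N))\,Y_{\nu,j}(N).\tag{4}$$
Here $Y_{\nu,j}$ is an average over the keys. Splitting them into the query, the first $N-1$ copies and the remaining positions gives
$$\begin{aligned}t_j(N)\,Y_{\nu,j}(N)={}&e^{i\theta_\nu N}\sum_{t=1}^m e^{i\varphi_\nu(m+j-t)}B_\nu(E_{\ell-1}(t))\\&+\sum_{j'=1-T}^{0}e^{i\varphi_\nu(j-j')}\sum_{\kappa=1}^{N-1}e^{i\theta_\nu(N-\kappa)}B_\nu(e_{j'}(\kappa))\\&+\sum_{j'=1-T}^{j}e^{i\varphi_\nu(j-j')}B_\nu(e_{j'}(N)).\end{aligned}\tag{5}$$
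In particular, $\|Y_{\nu,j}\|\le M^{|\nu|+1}$. Since the logits are bounded, $S_j(N)$ lies in a fixed compact convex set whose first coordinate is positive. The map $\mathcal Q$ is smooth on this set.

### A.2 Modulated Averages

For $\theta\in[-\pi,\pi]$ and a sequence $f$ of complex vectors, define
$$(\mathcal C_\theta f)(N)=\frac1N\sum_{\kappa=1}^Ne^{i\theta(N-\kappa)}f(\kappa).$$
The key estimate is that this operation costs one logarithm, uniformly in $\theta$.

**Lemma A.1.** *Let $U\ge1$, $\|f\|\le1$ and $V_n(f)\le U$. Then, with an absolute constant,*
$$V_n(\mathcal C_\theta f)\lesssim U\log(e+n/U).$$

*Proof.* **Step 1. Reduction to bounded variation.** Set $N_0=1$. Let $N_{r+1}$ be the first $N>N_r$ with $|f(N)-f(N_r)|>U/n$, if there is one. There are fewer than $n$ such jumps, since $V_n(f)\le U$.

Let $b$ equal $f(N_r)$ from $N_r$ until the next jump. Then
$$\|b\|\le1,\qquad \mathrm{TV}(b)\le U,\qquad\|f-b\|\le U/n.$$
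The operator $\mathcal C_\theta$ does not increase the supremum, so $V_n(\mathcal C_\theta(f-b))\le2U$. It remains to bound $V_n(h)$ for $h=\mathcal C_\theta b$.

**Step 2. The range $N\le1/|\theta|$.** The operator $\mathcal C_0$ does not increase total variation on any initial interval. Indeed, a sequence is a constant plus a sum of steps, and $\mathcal C_0$ maps each unit step to a monotone sequence in $[0,1]$. This settles $\theta=0$.

For $\theta\ne0$, write $h(N)=e^{i\theta N}(\mathcal C_0\tilde b)(N)$ with $\tilde b(\kappa)=e^{-i\theta\kappa}b(\kappa)$. On $[1,1/|\theta|]$, each of the two modulations adds at most $1$ to the total variation. So $h$ has total variation at most $U+2$ there.

**Step 3. The remaining range.** Partial sums of $e^{-i\theta\kappa}$ have modulus at most $\pi/|\theta|$. Summation by parts gives
$$|h(N)|\le\min\Big\{1,\frac{2\pi U}{N|\theta|}\Big\}.$$
We also have
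$$h(N+1)-h(N)=(e^{i\theta}-1)h(N)+\frac{b(N+1)-e^{i\theta}h(N)}{N+1}.$$
Thus, when $N+1>1/|\theta|$,
$$|h(N+1)-h(N)|\le\min\{3|\theta|,\,9U/N\}.$$
Among these increments, those with $N\le U/|\theta|$ sum to at most $3U$. Those with $U/|\theta|<N\le n/|\theta|$ sum to at most $9U(1+\log^+(n/U))$.

For $N>n/|\theta|$ we have $|h(N)|\le2\pi U/n$. Any $n$ increments within this last range therefore sum to at most $4\pi U$. Adding the bounds proves the lemma. ∎

### A.3 Proof of Theorem 3.3(i) and (iii)

The bound $Cn$ follows from boundedness. For the other bound, put $\Lambda=\log(e+n/\rho)\ge1$, and let $D_\ell$ count the global layers among the first $\ell$. We prove by induction that
$$\max_jV_n(e_{\ell,j})\lesssim\rho\Lambda^{D_\ell},\tag{6}$$
together with the same bound for the head outputs of layer $\ell$. At layer $0$ every track is constant.

**Step 1. Local layers.** Apply the Lipschitz rule to the $w$ states read for $N\ge w$, and prepend the first $w-1$ terms. This bounds the head outputs. The Lipschitz rule for $\Psi_\ell$ then gives (6).

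**Step 2. Global layers.** We treat the three lines of (5), each divided by $t_j(N)$.

The first has norm at most $M^{|\nu|+1}\rho/(\rho+N-1)$. Repeated indices can be dropped from the sum defining $V_n$, and each remaining index occurs in at most two increments. So its $V_n$ is at most
$$2M^{|\nu|+1}\sum_{N=1}^{n+1}\frac{\rho}{\rho+N-1}\le4M^{|\nu|+1}\rho\Lambda .$$

The second vanishes at $N=1$. For $N\ge2$ it equals
$$\frac{(N-1)T}{t_j(N)}\cdot\frac1T\sum_{j'=1-T}^0e^{i\varphi_\nu(j-j')+i\theta_\nu}\,\big(\mathcal C_{\theta_\nu}[B_\nu(e_{j'})]\big)(N-1).$$
The factor in front is monotone in $N$ and lies in $[0,1]$. Divide $B_\nu(e_{j'})$ by a constant multiple of $M^{|\nu|+1}$ and apply Lemma A.1 with $U=\rho\Lambda^{D_{\ell-1}}$. Since $U\ge\rho$, this term has $V_n\lesssim M^{|\nu|+1}\rho\Lambda^{D_{\ell-1}+1}$.

The third is the monotone factor $(T+j)/t_j(N)\in[0,1]$ times an average of sequences $B_\nu(e_{j'})$ with constant unimodular coefficients. Hence it has $V_n\lesssim M^{|\nu|+1}\rho\Lambda^{D_{\ell-1}}$.

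Together these give
$$V_n(Y_{\nu,j})\lesssim M^{|\nu|+1}\rho\Lambda^{D_\ell}.\tag{7}$$
The product rule, (3) and (4) now give $V_n(S_j)\lesssim\rho\Lambda^{D_\ell}$. Applying $\mathcal Q$ and $\Psi_\ell$ completes the induction.

Observables are Lipschitz functions of the sequences just bounded. Including $N=0$ adds a constant, so (1) holds for them.

**Step 3. Gradients.** A perturbation at the prediction position leaves all earlier positions unchanged. Let $E=e_s(N)$ be the state entering a global layer there. The derivative of $S_s(N)$ with respect to $E$ is
$$\sum_\nu\lambda_\nu\,Y_{\nu,s}(N)\otimes\nabla A_\nu(E)+\frac1{t_s(N)}\,\partial_2\mathcal K_0(E,E).$$
The last term comes from the position attending to itself. By (3), (6) and (7), this derivative is bounded and has $V_n\lesssim\rho\Lambda^D$. The same then holds for the derivative of the head output.

For a local head and $N\ge w$, the corresponding derivative is a Lipschitz function of the $w$ visible states, so Step 1 applies. Head derivatives are bounded on all inputs, which covers the initial values of $N$.

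By the chain rule, $G_c$ is a fixed polynomial in these derivatives and in the first derivatives of the update maps and the readout. The latter are Lipschitz functions of sequences already bounded. The product rule proves (1) for $G_c$.

**Step 4. Part (iii).** Here every $\theta_\nu$ is zero. The first line of (5), divided by $t_j(N)$, is a bounded monotone multiple of a fixed vector. Also, $\mathcal C_0$ does not increase total variation. Steps 1 and 2 therefore apply with $\mathrm{TV}$ in place of $V_n$ and with $1$ in place of $\rho\Lambda^{D_\ell}$. ∎

### A.4 Proof of Theorem 3.3(ii)

Write $|\cdot|_{\mathbb T}$ for the distance to $2\pi\mathbb Z$. After relabeling the planes, $\vartheta=|T\omega_1|_{\mathbb T}>0$. For a large integer $K$, define
$$\vartheta'=\frac{\vartheta}{2D},\qquad\phi(t)=|(t-1)\omega_1|_{\mathbb T},\qquad\mathcal B=\{t\ge1:\phi(t)\le2\pi/K\}.$$
We place a signal on $\mathcal B$ and relay it through the layers while keeping its phase concentrated.

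Divide the circle into $K$ equal arcs. One arc contains $\delta\omega_1$ for at least $t/K$ of the integers $0\le\delta<t$. Subtracting the smallest of these integers from each of them shows that
$$|\mathcal B\cap[1,t]|\ge t/K\qquad(t\ge1).\tag{8}$$

**Step 1. The network.** All states have the form $(1,\sigma,0,\dots,0)$. A *plain* token has $\sigma=0$ and a *marker* has $\sigma=\eta>0$. The query has markers exactly on $\mathcal B\cap[1,m]$. All other tokens are plain, and $s=1$.

Up to a fixed scalar, normalization multiplies a state by
$$\gamma(\sigma)=\Big(\frac{1+d\epsilon_0}{1+d\epsilon_0+\sigma^2}\Big)^{1/2}.$$
Each global layer has one active head. Choose its projections so that $q=k=(K\gamma,0,\dots,0)$, its value is $\gamma\sigma$, and its output is added to the second coordinate. All other heads and all feed-forward blocks have zero output. After $r$ global layers,
$$\sigma^{(r)}_t=\sigma^{(r-1)}_t+a^{(r)}_t,\qquad a^{(r)}_t=\sum_{t'\le t}W^{(r)}_{tt'}\,\gamma(\sigma_{t'}^{(r-1)})\,\sigma^{(r-1)}_{t'},$$
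where $W^{(r)}$ denotes the attention weights. Let $c$ be the last active head, and let $g$ read the second coordinate.

Always $0\le\sigma\le2^D\eta$. Given $K$, choose $\eta$ so small that $\gamma\ge\frac12$ and $K^2(1-\gamma^2)\le1$ on this range. Every logit is then within $1$ of $K^2\cos((t-t')\omega_1)$.

**Step 2. Attention weights.** In Steps 2 and 3, implied constants depend only on $D$. After multiplication by $e^{-K^2}$, every unnormalized weight is at most $e$. It is at least $e^{-1-8\pi^2}$ if $|(t-t')\omega_1|_{\mathbb T}\le4\pi/K$. By (8), the rescaled normalizer lies between constant multiples of $t/K$ and $t$.

With $\tau=e^{-K^2(1-\cos\vartheta')}$, it follows that in every global layer
$$\begin{aligned}W_{tt'}&\lesssim K/t&&\text{for all }t'\le t,\\ W_{tt'}&\gtrsim1/t&&\text{if }t,t'\in\mathcal B,\\ W_{tt'}&\lesssim K\tau/t&&\text{if }|(t-t')\omega_1|_{\mathbb T}\ge\vartheta'.\end{aligned}$$

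**Step 3. Propagation.** Let $\psi_0(t)=\eta\,\mathbf 1_{t\le m}$ and $\psi_r=\mathcal C_0\psi_{r-1}$. Each $\psi_r$ is nonincreasing, so $\psi_{r-1}\le\psi_r$. We claim that
$$\begin{aligned}\sigma_t^{(r)}&\lesssim K^r\psi_r(t)&&\text{for all }t,\\ \sigma_t^{(r)}&\gtrsim K^{-r}\psi_r(t)&&\text{if }t\in\mathcal B,\\ \sigma_t^{(r)}&\lesssim K^r\tau\,\psi_r(t)&&\text{if }\phi(t)>2\pi/K+r\vartheta',\end{aligned}\tag{9}$$
and that $a^{(r)}_t$ obeys the same bounds for $r\ge1$. The case $r=0$ holds by construction. Assume (9) for $r-1$ and consider $a^{(r)}_t$.

The first bound follows from $W_{tt'}\lesssim K/t$.

For the second, keep only the keys in $\mathcal B$. Summation by parts, (8) and monotonicity give
$$\frac1t\sum_{t'\in\mathcal B,\ t'\le t}\psi_{r-1}(t')\ge\frac{\psi_r(t)}K.$$

For the third, split the keys into two groups. Those with $\phi(t')>2\pi/K+(r-1)\vartheta'$ carry the factor $\tau$ by induction. Every other key has $|(t-t')\omega_1|_{\mathbb T}>\vartheta'$, so its weight carries that factor.

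Adding the nonnegative term $\sigma^{(r-1)}_t$ preserves all three bounds. This proves the claim.

Finally, $\psi_r=\eta$ on $[1,m]$, and $\psi_1(t)=\eta m/t$ for $t\ge m$. Induction and comparison with an integral give
$$\psi_D(t)\gtrsim\eta\,\frac mt\,\log^{D-1}(e+t/m)\qquad(t\ge m).\tag{10}$$

**Step 4. Counting oscillations.** Fix $K$ so large that $4\pi/K<\vartheta/2$ and, for $r=D$, the third bound in (9) is at most half the second. This is possible because $K^{2D}\tau\to0$. From now on, constants may depend on the network and on $T\omega_1$, but not on $m$ or $n$.

The prediction position is $t_N=m+NT+1$. If $t_N\in\mathcal B$, then
$$\phi(t_{N+1})\ge\vartheta-2\pi/K>2\pi/K+D\vartheta'.$$
By (9) and the monotonicity of $\psi_D$, both observables then satisfy $|X(N+1)-X(N)|\gtrsim\psi_D(t_N)$.

Put $m'=m/T=\rho-1\ge1$. The condition $t_N\in\mathcal B$ says that $|(m'+N)T\omega_1|_{\mathbb T}\le2\pi/K$. The return times of a circle rotation to a neighborhood of its starting point have bounded gaps. Hence there is $Q$, independent of $m$, such that the condition holds at least once among any $Q$ consecutive values of $N$.

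For $n\ge Q$, (10) gives
$$V_n(X)\gtrsim\sum_{b=1}^{\lfloor n/Q\rfloor}\psi_D(m+bQT)\gtrsim\sum_{b=1}^{\lfloor n/Q\rfloor}\frac{m'}{m'+b}\log^{D-1}(e+b/m').$$
If $\lfloor n/Q\rfloor\le m'$, each term of the last sum is at least $\frac12$, so the sum is $\gtrsim n$. Otherwise, comparison with an integral shows that it is $\gtrsim\rho\log^D(e+n/\rho)$. For $n<Q$, use $V_n\ge V_1\ge V_Q/Q\gtrsim1$. ∎

### A.5 Proof of Theorem 3.6

Let $U_n=C\rho\log^D(e+n/\rho)$ bound both $V_n(O_c)$ and $V_n(G_c)$. Suppose first that $N_1<\infty$.

**Step 1. Removing one point.** To each partition of $[N_0,N_1]$ by integers, associate the trapezoid sum as in Definition 3.5. The finest partition gives $I_c(N_0,N_1)$.

Consider a partition with $n\ge2$ intervals. Let $\Delta_rG$ and $\Delta_rO$ be the increments over its $r$-th interval. Merging intervals $r$ and $r+1$ changes the sum by
$$\pm\tfrac12\big(\langle\Delta_rG,\Delta_{r+1}O\rangle-\langle\Delta_{r+1}G,\Delta_rO\rangle\big).$$
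The modulus of this change is at most $P_r/2$, where
$$P_r=(|\Delta_rG|+|\Delta_{r+1}G|)(|\Delta_rO|+|\Delta_{r+1}O|).$$
By Cauchy–Schwarz, $\sum_{r=1}^{n-1}\sqrt{P_r}\le2U_n$. Some merge therefore changes the sum by at most $2U_n^2/(n-1)^2\le8U_n^2/n^2$.

**Step 2. Stopping early.** Starting from the finest partition, merge in this way until at most $n_0=\lceil\rho/\varepsilon^2\rceil$ intervals remain. The total change is at most
$$\sum_{n>n_0}\frac{8U_n^2}{n^2}\lesssim\rho\int_{\varepsilon^{-2}}^\infty\frac{\log^{2D}(e+\zeta)}{\zeta^2}\,d\zeta\lesssim\rho\,\varepsilon^2\log^{2D}(1/\varepsilon)\lesssim\rho\,\varepsilon.$$
In the remaining sum, replacing $G_c$ by $\hat G$ costs at most $\varepsilon U_{n_0}\lesssim\rho\varepsilon\log^D(1/\varepsilon)$. The sum then telescopes, which proves (2).

**Step 3. Infinite horizon.** The argument of Corollary 3.4 shows that both $O_c$ and $G_c$ converge. Apply (2) with $\hat G=G_c(\infty)$. It gives $I_c(N,N')\to0$ as $N\to\infty$, uniformly in $N'>N$. Hence $I_c(N_0,\infty)$ exists, and (2) passes to the limit.

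**Step 4. Errors of order $\rho\varepsilon$.** Take one global layer, $T=s=1$, $\omega_1=\pi/2$ and $m=4b$. Put markers at the multiples of $4$ in the query and nowhere else.

Use two heads whose keys and values equal $1$ at markers and $0$ elsewhere. Let their queries in the first complex plane be $1$ and $-i$. At prediction position $t$, their outputs are
$$a_1=F_t(\cos(\pi t/2)),\qquad a_2=F_t(\sin(\pi t/2)),\qquad F_t(\zeta)=\frac{be^\zeta}{t-b+be^\zeta}.$$
Choose the update and readout so that $g=\varepsilon a_1a_2$, and let $O_c=a_1$. Then $G_c=\varepsilon a_2\in[0,\varepsilon]$, so any anchor gradient satisfies the hypothesis of the theorem.

For $m<t\le2m+1$, we have $F_t(1)-F_t(-1)\gtrsim1$, and $F_{t+1}-F_t=O(1/m)$ on $[-1,1]$. In four steps, the point $(a_1,a_2)$ therefore travels counterclockwise around a quadrilateral, up to errors $O(1/m)$. Its diagonals are perpendicular and both have length $F_t(1)-F_t(-1)$.

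These four steps contribute $-\frac12(F_t(1)-F_t(-1))^2+O(1/m)$ to $\int a_2\,da_1$. Summing over $b$ cycles gives $|I_c(0,m)|\gtrsim\varepsilon m$ for large $m$. The endpoint score has modulus at most $\varepsilon$, and $\rho=m+1$. ∎

### A.6 Proof of Theorem 3.8

In this section, constants may also depend on $\omega$ and the prompt. Clearly (b) implies (c).

**Step 1. Summing the small divisors.** Under (F), for every $M_1\ge1$,
$$\sum_{\theta_\nu\ne0}\frac{\lambda_\nu M_1^{|\nu|}}{|\theta_\nu|}<\infty.\tag{11}$$
To see this, put $\xi=\alpha-\beta$ and $M_2=2pM_1$. The multinomial theorem gives $\lambda_\nu\le p^{|\nu|}/|\nu|!$. Condition (F) gives $1/|\theta_\nu|\lesssim|\xi|!\,M_2^{-|\xi|}$. Since $|\xi|\le|\nu|$, the term indexed by $\nu$ is at most a constant times
$$2^{-|\nu|}\,\frac{M_2^{|\nu|-|\xi|}}{(|\nu|-|\xi|)!}\le2^{-|\nu|}e^{M_2},$$
which is summable.

**Step 2. (a) implies (b).** By (6) and the argument of Corollary 3.4, every track has a limit $\bar e_{\ell,j}$. Put $d_\ell(N)=\max_j|e_{\ell,j}(N)-\bar e_{\ell,j}|$. For a global head of layer $\ell$, define
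$$\bar Y_{\nu,j}=\frac{\mathbf 1_{\theta_\nu=0}}T\sum_{j'=1-T}^0e^{i\varphi_\nu(j-j')}B_\nu(\bar e_{\ell-1,j'}).$$
The first and third lines of (5) are $O(M^{|\nu|+1})$. In the second, replace each state by its limit and sum the geometric series. This gives
$$|Y_{\nu,j}(N)-\bar Y_{\nu,j}|\lesssim\frac{M^{|\nu|+1}}N\Big(1+\frac1{|\theta_\nu|}+\sum_{\kappa<N}d_{\ell-1}(\kappa)\Big),$$
where $1/|\theta_\nu|$ is omitted if $\theta_\nu=0$.

Insert this into (4) and use (3) and (11). The distance from $S_j(N)$ to $\sum_\nu\lambda_\nu A_\nu(\bar e_{\ell-1,j})\bar Y_{\nu,j}$ is at most a constant times
$$d_{\ell-1}(N)+\frac1N+\frac1N\sum_{\kappa<N}d_{\ell-1}(\kappa).\tag{12}$$
This tends to zero, so that vector is the limit of $S_j$. Applying $\mathcal Q$ and $\Psi_\ell$ shows that (12) also bounds, up to a constant, the errors of the head outputs and $d_\ell(N)$. This recursion has the same form as Lemma 3 of Xiang (2026).

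For a local layer and $N\ge w$, the corresponding bound is $\max_{0\le r<w}d_{\ell-1}(N-r)$. Before the first global layer, $d_\ell$ therefore vanishes for large $N$. The first global layer gives $O(1/N)$, and each later one adds a factor $\log N$. This proves (b).

**Step 3. A head that detects every small divisor.** Fix any $M>0$. Embed a marker as the first basis vector and a plain token as zero. Let $y$ be empty, let $x$ be a marker followed by $T-1$ plain tokens, and let $z$ be a marker.

Activate a single global head, and let every other head and block have zero output. Choose its linear projections so that $q=k=\sqrt{2M}\,(1,\dots,1)\in\mathbb C^p$ and $v=1$ at markers. All three vanish at plain tokens. The head outputs
$$X(N)=\frac{Z_N}{Z_N+N(T-1)},\qquad Z_N=\sum_{\kappa=0}^Nf(\kappa),$$
where
$$f(\kappa)=\exp\Big(2M\sum_r\cos(\kappa T\omega_r)\Big)=\sum_\nu\frac{M^{|\nu|}}{\alpha!\,\beta!}e^{i\theta_\nu\kappa}.$$

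Let $\mu$ be the sum of the coefficients with $\theta_\nu=0$, so that $Z_N/N\to\mu$. For $N\ge1$, $X(N)$ is bounded away from $1$, and $Z_N/N=(T-1)X(N)/(1-X(N))$. Consequently,
$$|Z_N-\mu(N+1)|\lesssim1+N|X(N)-X(\infty)|.$$

For $0<h<1$, summing geometric series gives
$$h^2\sum_{N\ge0}(1-h)^N\big(Z_N-\mu(N+1)\big)=\sum_{\theta_\nu\ne0}\frac{M^{|\nu|}}{\alpha!\,\beta!}\,\operatorname{Re}\frac h{1-(1-h)e^{i\theta_\nu}}.$$
The last denominator has real part at least $h$ and modulus at most $h+|\theta_\nu|$. Each real part on the right is therefore at least $h^2/(h+|\theta_\nu|)^2>0$, so the terms cannot cancel.

Given $\xi$ with $\theta(\xi)\ne0$, take $h=|\theta(\xi)|/4$. Keep only the term in which $\alpha$ and $\beta$ are the positive and negative parts of $\xi$. Since $\alpha!\,\beta!\le|\xi|!$, we obtain
$$\frac{M^{|\xi|}}{|\xi|!}\lesssim h^2\sum_{N\ge0}(1-h)^N\big(1+N|X(N)-X(\infty)|\big),\tag{13}$$
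with a constant independent of $\xi$.

**Step 4. (c) implies (a).** Suppose (F) fails for $M_0$. Then infinitely many $\xi$ satisfy
$$0<|\theta(\xi)|\le u_\xi:=M_0^{|\xi|}/|\xi|!.$$
Use Step 3 with $M=2M_0$. Under (c), the right side of (13) is $O(h\log^A(2/h))$. This function is increasing for small $h$, so for large such $\xi$,
$$2^{|\xi|}u_\xi\lesssim u_\xi\log^A(8/u_\xi).$$
This is impossible, because $\log(8/u_\xi)=O(|\xi|\log|\xi|)$.

**Step 5. Arbitrarily slow convergence.** Use Step 3 with $M=1$. Since $r(N)\to0$,
$$\mathcal R(h):=h^2\sum_{N\ge0}(1-h)^N(1+Nr(N))\longrightarrow0\qquad(h\to0).$$
For each integer $l\ge1$, choose $h_l>0$ such that $\mathcal R(h)<1/(l\cdot l!)$ whenever $0<h<h_l$.

For every $l_0$, the set
$$\bigcup_{l\ge l_0}\{\omega:\ 0<|lT\omega_1|_{\mathbb T}<h_l\}$$
is open and dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. Suppose $\omega$ lies in it and the error is $O(r(N))$. Then (13) with $\xi=(l,0,\dots,0)$ gives $1/l!\lesssim1/(l\cdot l!)$ for infinitely many $l$, a contradiction.

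**Step 6. Algebraic frequencies.** We use the following theorem of Mahler (1932, 1953). For each degree $\Delta$, there are $c_1,A_1>0$ such that $|P(\pi)|\ge c_1\mathcal H^{-A_1}$ for every nonzero integer polynomial $P$ of degree at most $\Delta$ whose coefficients have modulus at most $\mathcal H$. For the usual schedule, the polynomial bound derived below also appears in Corollary 4 of Lee (2026).

Let $\mathbb F=\mathbb Q(\omega_1,\dots,\omega_p)$ have degree $\Delta$. Choose a positive integer $b$ such that every $b\omega_r$ is an algebraic integer. Given $\theta(\xi)\neq0$, write $\theta(\xi)=\zeta-2\pi l$ with $\zeta=T\xi\cdot\omega$ and an integer $l=O(|\xi|)$. Set
$$P(t)=\prod_{\iota:\mathbb F\hookrightarrow\mathbb C}b\,\big(\iota(\zeta)-2lt\big).$$
This is a nonzero integer polynomial of degree at most $\Delta$, with coefficients $O(|\xi|^\Delta)$. One factor of $P(\pi)$ is $b\,\theta(\xi)$, so $|P(\pi)|\lesssim|\theta(\xi)|\,|\xi|^{\Delta-1}$. Mahler's theorem gives $|\theta(\xi)|\gtrsim|\xi|^{1-\Delta-A_1\Delta}$, which implies (F). ∎
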